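# A Fully Adaptive Algorithm and Nearly Matching Lower Bounds for Variational Inequalities with Bang–Bang Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained variational inequalities in $L^2$ under three assumptions. The operator is $L$-Lipschitz from $L^p$ to $L^{p'}$, where $1\le p\le2$. The switching function has modulus at most $s$ on a set of measure at most $Ks^\alpha$, where $0<\alpha\le1$. Finally, a quantitative Minty inequality holds. The third assumption follows from the first two for monotone operators, and for continuous quasi-monotone operators on $L^2$ that are bounded away from zero on the box.

For $p>1$, the number of operator evaluations that deterministic methods need to reach squared error $\varepsilon$ has exact order $\varepsilon^{-(1+1/\alpha-2/p)}$. For $p=1$ and $\alpha<1$, this remains true up to logarithms. For $p=\alpha=1$ and large $LK$, the order is $LK\log(1/\varepsilon)$ up to powers of $\log(LK)$. The hard operators are affine and monotone for $p>1$; for $p=1$ they are only shown to satisfy the three assumptions. One algorithm gives all the upper bounds. It makes one evaluation per iteration and uses no problem constants, not even $p$ or $\alpha$.

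**Keywords:** Variational inequalities; Quasi-monotone operators; Bang–bang control; Adaptive step sizes; Oracle complexity

## 1. Introduction

Let $(\Omega,m)$ be a probability space, $H=L^2(\Omega,m)$ and $C=\{u\in H:|u|\le1\text{ a.e.}\}$. Given $\mathcal P:C\to H$, we study the variational inequality problem (VIP)

$$\text{find } z\in C\text{ such that }\langle\mathcal Pz,u-z\rangle\ge0\quad\forall u\in C.\tag{1}$$

Optimal control problems and differential games with bounded controls lead to (1), with $\mathcal Pz$ as the switching function. If $\mathcal Pz\ne0$ almost everywhere, then $z=-\operatorname{sign}(\mathcal Pz)$ is bang–bang. The projection $P_C$ is a pointwise truncation, whereas evaluating $\mathcal P$ requires solving differential equations. We therefore measure cost by the number of evaluations.

The extragradient method [1] makes two evaluations per iteration. Popov's method [2],

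$$y_{k+1}=P_C(x_k-\lambda\mathcal Py_k),\qquad x_{k+1}=P_C(x_k-\lambda\mathcal Py_{k+1}),\tag{2}$$

makes one. So does Malitsky's Golden Ratio Algorithm [3], which also chooses its step sizes from the observed variation of $\mathcal P$. Izuchukwu and Shehu [4] added a backward inertial step:

$$x_k=(1-\delta)y_k+\delta w_{k-1},\quad w_k=x_k+\theta(x_k-x_{k-1}),\quad y_{k+1}=P_C(w_k-\lambda_k\mathcal Py_k),\tag{3}$$

where $0<\delta<1$ and $-\frac12<\theta\le0$. They proved weak convergence for a class of quasi-monotone operators without zeros in $C$. Unlike the step sizes of Yang and Liu [5], theirs may increase, up to a cap $\bar\lambda$. Their infinite-dimensional test problems are all bang–bang control problems.

Their work raises two questions. Can full adaptivity improve the order of convergence on such problems? If so, what is the best order that any method can reach?

### Related results

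The cap on the golden ratio step sizes was removed by Alacaoglu, Böhm and Malitsky [6] and by Soe, Tam and Vetrivel [7]. Another adaptive method is given in [8]. These works obtain $O(1/k)$ gap bounds for monotone problems, and [7] obtains linear convergence in finite dimensions under an error bound.

For bang–bang optimal control, Preininger and Vuong [9] proved a sharp sublinear rate for the gradient projection method. For convex minimization, conditional gradient methods were analyzed by Dunn [10] and by Kunisch and Walter [11]. In our notation, with $p=1$, the results of [11] give linear convergence if $\alpha=1$. If $\alpha<1$, they give $L^1$ error $\varepsilon$ in $O(\varepsilon^{-(1+1/\alpha-2\alpha)})$ iterations. Their arguments need an objective function, which (1) need not have.

Growth conditions are often exploited through restarts [12]. The effect of a Bregman geometry on convergence rates is studied in [13,14]. We know of no published oracle lower bounds for the bang–bang class considered here.

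### Our contributions

We work under Assumption 3.2, which states the three conditions of the abstract. Put

$$a=1+\frac1\alpha-\frac2p,\qquad\kappa=LK^{1/\alpha}.\tag{4}$$

The table gives the number of evaluations needed for $\|x-z\|_2^2\le\varepsilon$. It omits factors depending on $p$, $\alpha$ and the Minty constant, as well as additive logarithmic terms.

| Case | Algorithm 1 (Theorem 3.6) | Every deterministic method (Theorem 3.8) |
|---|---|---|
| $1<p\le2$ | $\kappa\varepsilon^{-a}$ | $\kappa\varepsilon^{-a}$ |
| $p=1,\ \alpha<1$ | $\kappa\varepsilon^{-a}\log^4(1/\varepsilon)$ | $\kappa\varepsilon^{-a}/\log(2+\kappa\varepsilon^{-a})$ |
| $p=\alpha=1$, $\kappa$ large | $\kappa(\log\kappa)^4\log(1/\varepsilon)$ | $\kappa(\log\kappa)^{-2}\log(1/\varepsilon)$ |

- A single algorithm attains all three upper bounds in the last iterate, without restarts or knowledge of the problem constants.
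- The first lower bound holds already for affine monotone operators. The other two hold in the full class of Assumption 3.2.
- The upper bounds cover the quasi-monotone operators of [4, Theorem 3.8] on $C$, whenever the switching function satisfies the measure condition.
- Algorithm 1 converges linearly on the three control problems of [4]. For any $p$, the iteration (3) with capped steps can need order $\varepsilon^{-1/\alpha}$ iterations.

### Organization

- Section 2 introduces a change of variables and its basic estimates.
- Section 3 presents the algorithm, its convergence rates and the lower bounds.
- Section 4 treats examples.
- Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega,m)$, $|\cdot|_p$ for the $\ell^p$ norm, and $p'$ for the conjugate exponent. The notation $X\lesssim Y$ means that $X$ is at most $Y$ times a constant depending only on $p$ and $\alpha$. Pointwise statements hold almost everywhere. Vector-valued controls are covered by taking one copy of the domain for each component and normalizing the measure.

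The operator $\mathcal P$ is *monotone* if $\langle\mathcal Pu-\mathcal Pv,u-v\rangle\ge0$ for all $u,v$ in its domain. It is *quasi-monotone* if $\langle\mathcal Pv,u-v\rangle>0$ implies $\langle\mathcal Pu,u-v\rangle\ge0$.

Define an increasing homeomorphism of $[-1,1]$ by $\varphi(\pm1)=\pm1$ and, for $|s|<1$,

$$\varphi(s)=\operatorname{sign}(s)\left(1-\frac1{\log\frac{e}{1-|s|}}\right),\qquad\varphi^{-1}(s)=\operatorname{sign}(s)\left(1-e^{-|s|/(1-|s|)}\right).$$

Its derivative satisfies $1/\varphi'(s)=(1-|s|)\log^2\frac e{1-|s|}$. For $u,v\in C$ and $h\in H$, put

$$d(u,v)=\int_v^u(\varphi(s)-\varphi(v))\,ds,\qquad D(u,v)=\int_\Omega d(u,v)\,dm,$$

$$T_v(h)=\varphi^{-1}\big(P_C(\varphi(v)-h)\big).$$

Here $d$ and $\varphi$ act pointwise, $0\le d\le4$, and $D$ is a Bregman distance. The next inequality is standard.

**Lemma 2.1.** *If $u=T_v(h)$, then for every $u'\in C$,*

$$\langle h,u-u'\rangle\le D(u',v)-D(u',u)-D(u,v).$$

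**Proof.** Pointwise, $\varphi(v)-h-\varphi(u)$ lies in the normal cone of $[-1,1]$ at $\varphi(u)$, which equals the normal cone at $u$. Hence $\langle h,u-u'\rangle\le\langle\varphi(v)-\varphi(u),u-u'\rangle$. Expanding the three Bregman distances gives the result. □

Fix $z\in C$ with $|z|=1$. For $0<r\le2$, define

$$f(r)=\frac r{\log^2(16/r)},\qquad w(r)=r\log^2(16/r),$$

and set $f(0)=w(0)=0$. Both functions are increasing, since $\log8>2$. Put

$$M(u)=\int_\Omega f(|u-z|)\,dm.$$

Part (iv) of the next lemma is the reason for our choice of $\varphi$. Near a bang–bang point, $D$ controls the $L^p$ distance with an improving constant, for all $p<2$ at once.

**Lemma 2.2.** *Let $u,v\in C$.*

*(i) $\frac19\|u-z\|_2^2\le M(u)\le\|u-z\|_1$.*

*(ii) $\frac12M(u)\le D(z,u)\le32M(u)$.*

*(iii) $M(v)\le4M(u)+8\min\{D(u,v),D(v,u)\}$.*

*(iv) Suppose $M(u),M(v)\le t\varepsilon$, where $t\ge1$ and $\varepsilon>0$. If $1<p\le2$, then*

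$$\|u-v\|_p^2\lesssim t\,\varepsilon^{2/p-1}D(u,v).$$

*If $u=v=z$ outside a set of measure at most $A\varepsilon$, where $A\ge2$, then*

$$\|u-v\|_1^2\lesssim t\,\varepsilon(\log A)^4D(u,v).$$

**Proof.** Write $r=|u-z|$, $r'=|v-z|$ and $\rho=\max\{r,r'\}$. Every $s$ between $u$ and $v$ satisfies $1-|s|\le|s-z|\le\rho$, so $1/\varphi'(s)\le w(\rho)$. Therefore

$$(u-v)^2\le2w(\rho)\min\{d(u,v),d(v,u)\}.\tag{5}$$

(i) Use $f(r)=r^2/w(r)$, $w(2)<9$ and $f(r)\le r$.

(ii) The lower bound is (5) for the pair $(z,u)$. If $r\le1$, integration by parts gives

$$d(z,u)=\int_0^r\frac{ds}{\log^2(e/s)}\le\frac r{\log^2(e/r)}\le(\log16)^2f(r).$$

If $r>1$, then $d(z,u)\le4\le32f(1)\le32f(r)$.

(iii) If $r'\le2r$, then $f(r')\le2(4/3)^2f(r'/2)\le4f(r)$. Otherwise $|u-v|\ge r'/2$, and (5) gives $f(r')\le8\min\{d(u,v),d(v,u)\}$.

(iv) By (5) and Hölder's inequality,

$$\|u-v\|_p^2\le2\|w(\rho)\|_{p/(2-p)}D(u,v).$$

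Also $\int f(\rho)\,dm\le2t\varepsilon$. For $p=2$, use $w\le9$. For $1<p<2$, the exponent $p/(2-p)$ exceeds one, so $w^{p/(2-p)}\lesssim f$. This gives $\|w(\rho)\|_{p/(2-p)}\lesssim(t\varepsilon)^{2/p-1}\le t\varepsilon^{2/p-1}$. For $p=1$, split the integral at $\rho=1/A$:

$$\int w(\rho)\,dm\le A\varepsilon\,w(1/A)+\log^4(16A)\int f(\rho)\,dm\lesssim t\varepsilon(\log A)^4.\qquad\square$$

The lower bounds use the following classical facts.

**Lemma 2.3.**

*(i) (Lyapunov's convexity theorem.) Given finitely many integrable functions $g_j$ on a measurable set $B\subset[0,1]$, there is a measurable $\xi:B\to\{-1,1\}$ with $\int_B\xi g_j=0$ for every $j$.*

*(ii) (Khintchine's inequality.) Independent symmetric signs $\xi_i$ satisfy $\|\sum_i c_i\xi_i\|_r\le\sqrt r\,|c|_2$ for $2\le r<\infty$.*

*(iii) A sum $\Sigma$ of $n$ such signs satisfies $\sqrt{n/3}\le\mathbb E|\Sigma|\le\sqrt n$, and it takes each value with probability at most $n^{-1/2}$.*

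## 3. Main results

### 3.1. Proposed algorithm

---

**Algorithm 1.**

1. Choose $x_0=y_0\in C$ and $\lambda_0>0$. Evaluate $\mathcal Py_0$ and set $k=0$.
2. Compute
$$\hat y=T_{x_k}(\lambda_k\mathcal Py_k),\qquad\hat x=T_{x_k}(\lambda_k\mathcal P\hat y).$$
3. If
$$\lambda_k\langle\mathcal P\hat y-\mathcal Py_k,\hat y-\hat x\rangle\le\tfrac12D(\hat x,\hat y)+\tfrac12D(\hat y,x_k)+\tfrac14D(x_k,y_k),\tag{6}$$
*accept* and set $(x_{k+1},y_{k+1},\lambda_{k+1})=(\hat x,\hat y,2\lambda_k)$. Otherwise *reject* and set $(x_{k+1},y_{k+1},\lambda_{k+1})=(x_k,y_k,\lambda_k/2)$.
4. Increase $k$ by one and return to Step 2.

---

**Remark 3.1.**

(i) Each iteration uses two pointwise truncations and one new evaluation, $\mathcal P\hat y$. All our bounds count rejected iterations.

(ii) Step 2 is the Bregman form of (2), also known as optimistic mirror descent [15]. Tests like (6) go back to Nemirovski [16], and a related inner product appears in the rule of [5]. The new ingredients are the function $\varphi$ and the proof that it lets the step sizes grow at the required speed.

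**Assumption 3.2.** There are $p\in[1,2]$, $\alpha,\nu\in(0,1]$, $L,K>0$ and a solution $z$ of (1) such that:

(a) $\|\mathcal Pu-\mathcal Pv\|_{p'}\le L\|u-v\|_p$ for all $u,v\in C$;

(b) $m\{|\mathcal Pz|\le s\}\le Ks^\alpha$ for all $s>0$;

(c) $\langle\mathcal Pu,u-z\rangle\ge\nu\langle\mathcal Pz,u-z\rangle$ for all $u\in C$.

For $p=2$, condition (a) is ordinary Lipschitz continuity. Smaller values of $p$ express a smoothing property. Condition (b) is the usual structural assumption of bang–bang control, and $\alpha=1$ corresponds to simple zeros. Condition (c) is a quantitative form of the Minty inequality $\langle\mathcal Pu,u-z\rangle\ge0$.

Put $\gamma=|\mathcal Pz|$. By (b), $\gamma>0$ and $z=-\operatorname{sign}(\mathcal Pz)$. For $u\in C$ and $s>0$,

$$\langle\mathcal Pz,u-z\rangle=\int\gamma|u-z|\,dm\ge s\big(\|u-z\|_1-2Ks^\alpha\big).$$

The choice $s=(\|u-z\|_1/(4K))^{1/\alpha}$ gives

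$$\langle\mathcal Pz,u-z\rangle\ge\tfrac12(4K)^{-1/\alpha}\|u-z\|_1^{1+1/\alpha}.\tag{7}$$

Together with (c), this shows that $z$ is the only solution of (1).

**Lemma 3.3.** *Suppose (a) and (b) hold. If $\mathcal P$ is monotone, then (c) holds with $\nu=1$. If $\mathcal P:H\to H$ is continuous and quasi-monotone and $\inf_{u\in C}\|\mathcal Pu\|_2>0$, then (c) holds with some $\nu>0$.*

**Proof.** The first claim is immediate. For the second, let $u\in C$ with $u\ne z$. Put $G=\|\mathcal Pz\|_1$, $g=\langle\mathcal Pz,u-z\rangle\in(0,2G]$ and $t=g/(2G)$. By (7), there is $g_0>0$ such that $g<g_0$ implies $L(\|u-z\|_2+t)\le G/2$.

Suppose $g<g_0$, and let $v=(1-t)z\in C$. By (a), $\mathcal P$ is $L$-Lipschitz on $C$ in the norm of $H$. Hence

$$\langle\mathcal Pv,u-v\rangle\ge tG-Lt(\|u-z\|_2+t)>0.$$

Quasi-monotonicity gives $\langle\mathcal Pu,u-v\rangle\ge0$, so

$$\langle\mathcal Pu,u-z\rangle\ge t\langle\mathcal Pu,-z\rangle\ge t(G-L\|u-z\|_2)\ge g/4.$$

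Suppose $g\ge g_0$. By continuity at $z$, there is $\tau>0$, independent of $u$, such that $\langle\mathcal P(z+h),u-z-h\rangle>0$ whenever $\|h\|_2\le\tau$. Thus $\langle\mathcal Pu,u-z-h\rangle\ge0$ for all such $h$. It follows that

$$\langle\mathcal Pu,u-z\rangle\ge\tau\|\mathcal Pu\|_2\ge\frac{\tau\inf_{v\in C}\|\mathcal Pv\|_2}{2G}\,g.\qquad\square$$

In [4, Theorem 3.8], the function $\|\mathcal P\,\cdot\|_2$ is positive and weakly sequentially lower semicontinuous on $C$. Our set $C$ is weakly sequentially compact, so the infimum in Lemma 3.3 is positive under those hypotheses.

### 3.2. Strong convergence and rates

Assumption 3.2 is in force throughout this subsection. Define

$$E_k=D(z,x_k)+\tfrac12D(x_k,y_k).$$

Then $E_0\le4$, and Lemma 2.2(ii) and (iii) give

$$M(x_k)\le2E_k,\qquad M(y_k)\le16E_k.\tag{8}$$

**Lemma 3.4.** *The sequence $\{E_k\}$ is nonincreasing. If iteration $k$ is accepted, then*

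$$E_k-E_{k+1}\ge\tfrac\nu2(4K)^{-1/\alpha}\lambda_k\|\hat y-z\|_1^{1+1/\alpha}+\tfrac12D(\hat y,x_k)+\tfrac14D(x_k,y_k).\tag{9}$$

**Proof.** A rejection leaves $E_k$ unchanged. For an accepted iteration, Lemma 2.1 gives

$$\lambda_k\langle\mathcal P\hat y,\hat x-z\rangle\le D(z,x_k)-D(z,\hat x)-D(\hat x,x_k),$$

$$\lambda_k\langle\mathcal Py_k,\hat y-\hat x\rangle\le D(\hat x,x_k)-D(\hat x,\hat y)-D(\hat y,x_k).$$

Adding these inequalities to (6), we obtain

$$\lambda_k\langle\mathcal P\hat y,\hat y-z\rangle\le E_k-E_{k+1}-\tfrac12D(\hat y,x_k)-\tfrac14D(x_k,y_k).$$

Now apply Assumption 3.2(c) and (7). □

We next show that longer steps are accepted as $E_k$ decreases. For $i\ge0$, let $\varepsilon_i=2^{2-i}$. Define sets $\Omega_i$ and numbers $\chi_i$ as follows.

- **Case I** ($p>1$): $\Omega_i=\Omega$ and $\chi_i=\varepsilon_i^{2/p-1}$.
- **Case II** ($p=1$, $\alpha<1$): $\Omega_i=\Omega$ and $\chi_i=\varepsilon_i(\log A_i)^4$, where $A_i=2^{i+6}$.
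- **Case III** ($p=\alpha=1$): let $A_i=A\ge2$ be a constant chosen below. Put $\chi_i=\varepsilon_i(\log A)^4$ and $s_i=A\varepsilon_i/K$. Let $\Omega_0=\Omega$, and $\Omega_i=\{\gamma\le s_i\}$ for $i\ge1$.

In every case $1\le\chi_i/\chi_{i+1}\le2$. In Cases II and III, $m(\Omega_i)\le A_i\varepsilon_i$. By Lemma 2.2(ii) and (iv), if $v=z$ off $\Omega_i$ and $M(v)\le t\varepsilon_i$ with $t\ge1$, then

$$\|v-z\|_p\lesssim t\sqrt{\chi_i\varepsilon_i}.\tag{10}$$

Call $v\in C$ *$i$-close* if $v=z$ off $\Omega_i$ and $M(v)\le16\varepsilon_i$.

In Case III, an $i$-close point satisfies $\|\mathcal Pv-\mathcal Pz\|_\infty\lesssim L\varepsilon_i(\log A)^2$, with a constant independent of $A$. We take $A=A_*(2+\kappa)^2$, where the absolute constant $A_*$ is large enough to make this norm at most $s_i/4$. Since $-z\mathcal Pz=\gamma$, every $i$-close $v$ then satisfies

$$-z\,\mathcal Pv\ge s_i/4\quad\text{on }\{\gamma>s_i/2\}.\tag{11}$$

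We say that $(\mathrm H_i)$ *holds at $k$* if $E_k\le\varepsilon_i$ and $x_k=y_k=z$ off $\Omega_i$.

**Lemma 3.5.** *There is $c_0>0$, depending only on $p$, with the following property. If $(\mathrm H_i)$ holds at $k$, then it holds at $k+1$. If also*

$$\lambda_k\le\Lambda_i:=\frac{c_0}{L\chi_i},$$

*then iteration $k$ is accepted.*

**Proof.** By (8), $x_k$ and $y_k$ are $i$-close. Let $v$ be any $i$-close point, and put $u=T_{x_k}(\lambda_k\mathcal Pv)$. Then

$$u=z\quad\text{off }\Omega_i.\tag{12}$$

This needs proof only in Case III with $i\ge1$. There $\varphi(x_k)=z$ off $\Omega_i$, and (11) shows that the truncation returns $z$.

Suppose the iteration is accepted. By (12), $\hat y=z$ off $\Omega_i$. By (8) and Lemma 3.4, $M(\hat y)\le16\varepsilon_i$. Thus $\hat y$ is $i$-close, and (12) applies to $\hat x$ as well. Hence $(\mathrm H_i)$ holds at $k+1$. After a rejection, this conclusion is trivial.

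Now suppose $\lambda_k\le\Lambda_i$, and return to the points $u,v$ above. Put $t=\max\{16,M(u)/\varepsilon_i\}$. Lemma 2.1, the inequality $\langle\mathcal Pz,u-z\rangle\ge0$ and (10) give

$$\tfrac12M(u)\le D(z,u)\le\varepsilon_i+\lambda_kL\|v-z\|_p\|u-z\|_p\le\varepsilon_i+\tfrac14t\varepsilon_i,$$

provided $c_0$ is small enough. If $t>16$, this would give $t\le4$. Therefore $u$ is $i$-close.

Applying this first with $v=y_k$ and then with $v=\hat y$, we see that $\hat y$ and $\hat x$ are $i$-close. By Lemma 2.2(iv), the left side of (6) is at most

$$\lambda_kL\big(\|\hat y-x_k\|_p+\|x_k-y_k\|_p\big)\|\hat x-\hat y\|_p\lesssim c_0\big(D(\hat y,x_k)+D(x_k,y_k)+D(\hat x,\hat y)\big).$$

So (6) holds if $c_0$ is small enough. □

**Theorem 3.6.** *Let Assumption 3.2 hold, let $a$ and $\kappa$ be given by (4), and let $0<\varepsilon\le1/2$. Put*

$$N_*(\varepsilon)=\begin{cases}\kappa\varepsilon^{-a},&1<p\le2,\\ \kappa\varepsilon^{-a}\log^4(1/\varepsilon),&p=1,\ \alpha<1,\\ \kappa\log^4(2+\kappa)\log(1/\varepsilon),&p=\alpha=1.\end{cases}$$

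*For every $x_0\in C$ and $\lambda_0>0$, there is an index*

$$N\lesssim|\log(\lambda_0L)|+\log(1/\varepsilon)+N_*(\varepsilon)/\nu$$

*such that Algorithm 1 satisfies $\|x_k-z\|_2^2\le\varepsilon$ and $\|y_k-z\|_2^2\le\varepsilon$ for all $k\ge N$. In particular, for such $k$, the control $\operatorname{sign}(x_k)$ equals $z$ outside a set of measure at most $\varepsilon$.*

**Proof.** Property $(\mathrm H_0)$ holds at $k_0=0$. Let $k_{i+1}$ be the first index $k\ge k_i$ at which $(\mathrm H_{i+1})$ holds, and let it be infinite if there is none. *Stage $i$* consists of the iterations $k_i\le k<k_{i+1}$.

Call an accepted iteration of stage $i$ *long* if $\lambda_k\ge\Lambda_i/2$, and *short* otherwise. Fix $J\ge1$. We count the long, short and rejected iterations before $k_J$.

*Long iterations.* Suppose iteration $k$ of stage $i$ is long and $E_k>\varepsilon_i/2$. Lemma 2.2(i)–(iii) gives

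$$\tfrac12\varepsilon_i<128\|\hat y-z\|_1+256D(\hat y,x_k)+\tfrac12D(x_k,y_k).$$

One of the three terms on the right is at least $\varepsilon_i/6$. By (9),

$$E_k-E_{k+1}\gtrsim\varepsilon_i\min\Big\{1,\frac{\nu\,\varepsilon_i^{1/\alpha}}{\kappa\chi_i}\Big\}.$$

Hence $E_k\le\varepsilon_{i+1}$ after a number of long iterations that is

$$\lesssim1+\frac\kappa\nu\chi_i\varepsilon_i^{-1/\alpha}.\tag{13}$$

In Cases I and II, this ends the stage.

In Case III we also need $x_k=y_k=z$ on $\{\gamma>s_i/2\}$. On that set, (11) shows that every accepted iteration satisfies

$$z\varphi(x_{k+1})\ge\min\{1,\ z\varphi(x_k)+\lambda_ks_i/4\}.$$

After $\lceil16/(\Lambda_is_i)\rceil$ long iterations, therefore, $x_k=z$ on that set. After one more accepted iteration, $y_k=z$ there too, and both equalities persist. Since $1/(\Lambda_is_i)\lesssim\kappa(\log A)^4/A$, the bound (13) covers all long iterations of the stage in this case as well.

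*Short iterations.* By Lemma 3.5, a rejection in stage $i$ produces a step size greater than $\Lambda_i/2$. The numbers $\Lambda_i$ are nondecreasing, so

$$\lambda_k\ge\min\{\lambda_0,\Lambda_0/2\}\quad\text{for all }k.\tag{14}$$

For the same reason, all step sizes after a short iteration exceed the step size of that iteration. The short iterations thus use distinct step sizes of the form $2^j\lambda_0$, all below $\Lambda_J\le2^J\Lambda_0$. Their number is $\lesssim J+|\log(\lambda_0/\Lambda_0)|$.

*Rejected iterations.* An acceptance doubles the step size and a rejection halves it. By (14), in any initial part of the run, rejections outnumber acceptances by at most $1+|\log_2(\lambda_0/\Lambda_0)|$.

These three counts show that $k_J$ is finite and that

$$k_J\lesssim|\log(\lambda_0/\Lambda_0)|+J+\frac\kappa\nu\sum_{i<J}\chi_i\varepsilon_i^{-1/\alpha}.$$

Take the least $J$ with $144\varepsilon_J\le\varepsilon$. Then $J\lesssim\log(1/\varepsilon)$. In Cases I and II we have $a>0$, so the sum is bounded by a constant times its last term. In Case III it equals $J(\log A)^4$. The last term of the display is therefore $\lesssim N_*(\varepsilon)/\nu$.

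Replacing $1/\Lambda_0$ by $L$ in the logarithm costs a constant in Cases I and II. In Case III it costs $O(\log\log A)$, which the other terms absorb. Finally, (8) and Lemma 2.2(i) give the required accuracy for all $k\ge k_J$. □

### 3.3. Lower bounds

In this subsection, $\Omega=[0,1]$ with Lebesgue measure. A *deterministic method with $N$ evaluations* chooses queries $u_1,\dots,u_N\in C$ in turn, each as an arbitrary function of the preceding answers $\mathcal Pu_j$. It then returns a point $\hat u\in C$. It may know all the constants in Assumption 3.2.

We use a resisting oracle [17] that reveals one direction per query. Linear and nonlinear chains of this kind appear in [18,19]. The additional task here is to obtain a bang–bang solution satisfying (b) with the right constant. We do so by making the solution the majority vote of hidden signs.

Fix $b>0$, an integer $N_0\ge1$ and a set $B\subset\Omega$ of measure $\beta>0$. Let $\mathbb E$ denote the average over $B$. Put $n=48N_0+1$, and let $\xi_1,\dots,\xi_n$ be independent symmetric signs on $B$. Define

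$$\Sigma=\sum_i\xi_i,\quad z=\operatorname{sign}\Sigma,\quad\vartheta=\frac{\mathbb E|\Sigma|}n,\quad q_i(u)=\frac{\mathbb E[\xi_iu]}\vartheta,\quad\bar q=\frac1n\sum_iq_i.$$

The number $\vartheta$ depends only on $n$, and $\vartheta\ge(3n)^{-1/2}$. By symmetry, $q(z)=\mathbf 1:=(1,\dots,1)$. For $u\in C$ we have $|\bar q(u)|\le1$, and Bessel's inequality gives $|q(u)|_2^2\le3n$.

We consider the operator

$$Qu=-b\vartheta\sum_{i=1}^nF_i(q(u))\,\xi_i\quad\text{on }B,$$

with two choices of $F$. The *affine choice* is

$$F_i(q)=\Big(1-\frac{i-1}n\Big)q_{i-1}-\Big(1-\frac in\Big)q_{i+1},\qquad q_0:=1,\quad q_{n+1}:=0.$$

For the *nonlinear choice*, put

$$R_i=\sum_{j\le i}n^{-2q_j},\qquad\pi_i=\min\{R_i,1\}-\min\{R_{i-1},1\},\qquad\sigma(r)=\min\{1,\max\{0,4r-1\}\},$$

where the sum starts at $j=1$ and $R_0=0$, and set

$$F(q)=4\big(1-\sigma(\bar q)\big)\pi(q)+\sigma(\bar q)\,\mathbf 1/n.$$

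**Lemma 3.7.** *Let $u,v\in C$.*

*(i) For both choices, $Qz=-b\vartheta\Sigma/n$. The subset of $B$ on which $|Qz|\le s$ has measure at most $\beta\min\{1,4ns/b\}$, and it is null if $s<b\vartheta/n$.*

*(ii) For both choices, if $1\le k\le N_0$ and $q_j(u)=0$ for all $j\ge k$, then $\bar q(u)\le1/4$ and $F_i(q(u))=0$ for all $i>k$.*

*(iii) For the affine choice, $Q$ is monotone. For $1<p\le2$,*

$$\|Qu-Qv\|_{p'}\le2p'b\,\beta^{1-2/p}\|u-v\|_p.$$

*(iv) For the nonlinear choice, $\|Qu\|_\infty\le4b\vartheta$ and $\|Qu-Qv\|_\infty\le22(b/\beta)(\log n)\|u-v\|_1$. Moreover,*

$$\int_BQu\,(u-z)\,dm\ \ge\ \int_BQz\,(u-z)\,dm=\beta b\vartheta^2(1-\bar q(u)).$$

**Proof.** (i) In both cases $F(\mathbf 1)=\mathbf 1/n$. Since $\Sigma$ is odd, $|\Sigma|\ge1$. By Lemma 2.3(iii), the event $|\Sigma|\le r$ has probability at most $2r/\sqrt n$ for every $r>0$. Take $r=ns/(b\vartheta)$.

(ii) By the Cauchy–Schwarz inequality, $\bar q\le\sqrt{3N_0/n}\le1/4$. The claim about the affine $F$ follows from its formula. For the nonlinear $F$, we have $\sigma(\bar q)=0$. Also $q_k=0$ gives $R_k\ge1$, so $\pi_i=0$ for $i>k$.

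(iii) The linear part of $F$ is skew-symmetric and has Euclidean norm at most $2$. Hence $Q$ is monotone. For the normalized measure on $B$, Lemma 2.3(ii) bounds the map $c\mapsto\sum c_i\xi_i$ from $\ell^2$ to $L^{p'}$ by $\sqrt{p'}$. Its adjoint from $L^p$ to $\ell^2$ has the same bound. Returning to the measure $m$ introduces the factor $\beta^{1/p'-1/p}=\beta^{1-2/p}$.

(iv) We have $|\pi|_1\le1$, so $|F|_1\le4$. The map $\pi$ is continuous and piecewise smooth. Where $R_k\le1\le R_{k+1}$, it equals

$$(n^{-2q_1},\dots,n^{-2q_k},\,1-R_k,\,0,\dots,0).$$

Where $R_n\le1$, it equals $(n^{-2q_i})_i$. On each piece, its derivative has norm at most $4\log n$ from $\ell^\infty$ to $\ell^1$. Integration along segments shows that $\pi$ has this Lipschitz constant. Since $\sigma$ is $4$-Lipschitz and $n\ge49$,

$$|F(q)-F(q')|_1\le(16\log n+20)|q-q'|_\infty\le22(\log n)|q-q'|_\infty.$$

The Lipschitz bound for $Q$ follows from $|q(u)-q(v)|_\infty\le\|u-v\|_1/(\beta\vartheta)$.

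For the last claim, note that

$$\int_BQu\,(u-z)\,dm=\beta b\vartheta^2\sum_iF_i(q)(1-q_i),\qquad q=q(u).$$

If $\bar q\ge1/2$, the sum equals $1-\bar q$. If $\bar q<1/2$, Jensen's inequality gives $R_n\ge n^{1-2\bar q}\ge1$. Then $\pi$ is a probability vector with $\pi_i\le n^{-2q_i}$, so

$$\sum_i\pi_iq_i\le\frac{\sum_i\pi_i\log(1/\pi_i)}{2\log n}\le\frac12.$$

Thus $4\sum_i\pi_i(1-q_i)\ge2\ge1-\bar q$, and so $\sum_iF_i(q)(1-q_i)\ge1-\bar q$. □

**Theorem 3.8.** *Let $p\in[1,2]$ and $\alpha\in(0,1]$. There is $c>0$, depending only on $p$ and $\alpha$, with the following property. Let $L,K>0$, $0<\varepsilon\le1/100$ and $N\ge1$, and suppose one of these conditions holds:*

*(i) $1<p\le2$ and $N\le c\kappa\varepsilon^{-a}$;*

*(ii) $p=1$ and $N\log(2N)\le c\kappa\varepsilon^{-a}$;*

*(iii) $p=\alpha=1$, $\kappa\ge1/c$ and $N\le c\kappa(\log\kappa)^{-2}\log(1/\varepsilon)$.*

*Then, for every deterministic method with $N$ evaluations, there is an operator satisfying Assumption 3.2 for which*

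$$\|\hat u-z\|_2^2\ge m\{\hat uz\le0\}>\varepsilon.$$

*We may take $\nu=1$ in (i) and (ii), and $\nu=1/2$ in (iii). In (i), the operator is affine, monotone and nowhere zero.*

**Proof.** *Step 1: the operators for (i) and (ii).* Take $N_0=N$, $\beta=5\varepsilon$ and $b=4n(\beta/K)^{1/\alpha}$. On $B$, let $\mathcal P=Q$, with the affine choice in (i) and the nonlinear choice in (ii). Off $B$, put $\mathcal Pu=-K^{-1/\alpha}$ and $z=1$. Then $z=-\operatorname{sign}(\mathcal Pz)$, so $z$ solves (1).

For $s<K^{-1/\alpha}$, Lemma 3.7(i) gives

$$m\{|\mathcal Pz|\le s\}\le\beta(4ns/b)^\alpha=Ks^\alpha.$$

For the remaining $s$ we have $Ks^\alpha\ge1$. So (b) holds.

By Lemma 3.7(iii) and (iv), condition (c) holds with $\nu=1$. The Lipschitz constant is at most $8p'nK^{-1/\alpha}\beta^a$ in (i), and at most $88n(\log n)K^{-1/\alpha}\beta^a$ in (ii). For small $c$, this is at most $L$. Thus Assumption 3.2 holds for every choice of the independent signs.

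*Step 2: choice of the signs.* We choose the signs one at a time while the method runs. To choose a new sign, apply Lemma 2.3(i) on each cell of the partition of $B$ generated by the earlier signs. Require the new sign to be orthogonal on that cell to the constant $1$ and to all queries made so far. This produces independent symmetric signs.

Choose $\xi_k$ just after the query $u_k$ is made. Then $q_j(u_k)=0$ for all $j\ge k$, however the construction continues. By Lemma 3.7(ii), $\mathcal Pu_k$ is determined by $\xi_1,\dots,\xi_k$. We can therefore answer every query consistently with the final operator.

When the method returns $\hat u$, let $v=1$ where $\hat u>0$ and $v=-1$ elsewhere. Refine the partition by $v$ and choose the remaining signs by the same rule. Write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ contains the first $N_0$ signs. Then $\Sigma_2$ is symmetric and independent of $(v,\Sigma_1)$. By Lemma 2.3(iii), for the normalized measure on $B$,

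$$\Pr\{|\Sigma_2|\le|\Sigma_1|\}\le\frac{\mathbb E|\Sigma_1|+1}{\sqrt{47N_0}}\le\frac2{\sqrt{47}}<\frac12.$$

On the complementary event, $z=\operatorname{sign}\Sigma_2$, which differs from $v$ with conditional probability $1/2$. Hence

$$m\{\hat uz\le0\}\ge\beta/4.\tag{15}$$

Since $\beta=5\varepsilon$, this proves (i) and (ii).

*Step 3: the operator for (iii).* Let $N_0$ be the largest integer for which $n=48N_0+1$ satisfies $120n(\log n)^2\le\kappa$. Let $J=\lceil\log_4(1/\varepsilon)\rceil-2$. For small $c$, we have $N_0\ge1$ and $JN_0\ge N$. By adding queries, we may assume $N=JN_0$.

Take disjoint sets $B_1,\dots,B_J$ with measures $\beta_j=4^{-j}$, and put $b_*=L/(24\log n)$. On $B_j$, let $Q_j$ be the nonlinear operator with $b=b_*\beta_j$, and let $\bar q^{(j)}$ be its mean coordinate. With $\bar q^{(0)}:=1$, define

$$\mathcal Pu=\sigma\big(\bar q^{(j-1)}(u)\big)\,Q_ju\quad\text{on }B_j.$$

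Let $z$ be the majority vote on each $B_j$. Elsewhere put $\mathcal Pu=-1/K$ and $z=1$. Again $z$ solves (1).

By Lemma 3.7(iv), the Lipschitz constant is at most $22b_*\log n+4b_*\le L$. The second term comes from the factor $\sigma$. So (a) holds.

For (b), let $s<1/K$ and $\tau=ns/b_*$. The sets $B_j$ with $\beta_j\le\tau$ have total measure at most $4\tau/3$. By Lemma 3.7(i), those with $\beta_j>\tau\sqrt{3n}$ contribute nothing to $\{|\mathcal Pz|\le s\}$. At most $\log n$ sets remain, and each contributes at most $4\tau$. The total is at most $5\tau\log n\le Ks$.

For (c), put $W_j=b_*\vartheta^2\beta_j^2$. The set $B_j$ contributes $W_j(1-\bar q^{(j)})\ge0$ to $\langle\mathcal Pz,u-z\rangle$. It contributes at least $\sigma(\bar q^{(j-1)})$ times this amount to $\langle\mathcal Pu,u-z\rangle$.

If every $\bar q^{(j)}\ge1/2$, all these factors equal one. Otherwise, let $j$ be the first index with $\bar q^{(j)}<1/2$. The factors on $B_1,\dots,B_j$ equal one, and

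$$\sum_{i>j}W_i(1-\bar q^{(i)})\le\tfrac2{15}W_j\le W_j(1-\bar q^{(j)}).$$

Thus (c) holds with $\nu=1/2$.

*Step 4: choice of the signs for (iii).* Divide the queries into $J$ consecutive groups of $N_0$. During group $j$, choose the first $N_0$ signs on $B_j$ as in Step 2. If $j<J$, choose the remaining signs on $B_j$ at the end of the group. Every new sign is orthogonal to all queries made so far, including those of earlier groups.

A query in group $j$ has $\bar q^{(j)}\le1/4$ and $\bar q^{(i)}=0$ for $i>j$. Its answer therefore vanishes on $B_{j+1},\dots,B_J$. By Lemma 3.7(ii), the rest of the answer depends only on signs already chosen.

Complete the signs on $B_J$ after seeing $\hat u$, as in Step 2. Then (15) gives $m\{\hat uz\le0\}\ge4^{-J-1}>\varepsilon$. □

**Remark 3.9.** The affine choice also satisfies $|F(q)-F(q')|_1\le2n|q-q'|_\infty$. Using it in Steps 1 and 2 with $p=1$ gives a lower bound of order $(\kappa\varepsilon^{-a})^{1/2}$ for affine monotone operators. Even in the monotone class, therefore, a uniform linear rate for deterministic methods is possible only when $p=\alpha=1$.

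## 4. Examples

The following examples are analytical. We report no numerical experiments.

**Example 4.1 (Capped step sizes).** Let $\Omega=[0,1]$ and $(\mathcal Pu)(t)=t^{1/\alpha}$. Then $z=-1$, and Assumption 3.2 holds with $K=\nu=1$ for every $p$ and $L$.

Run (3) with $0<\lambda_k\le\bar\lambda$ and all initial points equal to $1$. The points $x_k$ and $w_k$ are convex combinations of points already computed. By induction,

$$x_k(t),\ y_k(t)\ge1-k\bar\lambda t^{1/\alpha}.$$

Both iterates therefore have the wrong sign on a set of measure at least $\min\{1,(k\bar\lambda)^{-\alpha}\}$. Squared error $\varepsilon<1$ requires $k\ge\varepsilon^{-1/\alpha}/\bar\lambda$. Since $a<1/\alpha$ whenever $p<2$, a fixed cap loses an order of convergence in all these cases.

**Example 4.2 (The control problems of [4]).** With the state denoted by $(w_1,w_2)$, the operators of [4, Examples 4.4–4.6] are

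$$-\cos t,\qquad(5-t)w_1(5)+w_2(5),\qquad t-2+2w_2(2).$$

They are gradients of convex functionals, so they are monotone. The terminal states depend Lipschitz continuously on the control in $L^1$, so $p=1$.

The first switching function has simple zeros. The other two are nonzero affine functions; for the second, the optimal control gives $w_2(5)\approx-1.03$. Thus $\alpha=1$. By Theorem 3.6, Algorithm 1 converges linearly on all three problems in function space.

**Example 4.3 (Differential games).** Let two players steer separate linear systems with continuous coefficients and box-constrained controls. Let the payoff be a convex–concave function of their terminal states with Lipschitz gradient. The saddle point operator is monotone and satisfies (a) with $p=1$, although it is generally not a gradient. If the switching functions are $C^1$ and have only simple zeros, Algorithm 1 converges linearly.

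**Example 4.4 (Heat equation).** Let $Su$ solve the heat equation with source $u$ and zero initial and Dirichlet data, on a bounded domain in $\mathbb R^3$ over a finite time interval. Put $\mathcal Pu=S^*(Su-y_d)$, where $y_d\in L^2$.

The Gaussian bound on the heat kernel and the weak Young inequality show that $S:L^{10/9}\to L^2$ is bounded. Hence (a) holds with $p=10/9$, and $\mathcal P$ is monotone. If (b) holds with $\alpha=1$, then $a=1/5$, and Theorem 3.6 gives $\|x_k-z\|_2^2=O(k^{-5})$.

## 5. Conclusion

Under Assumption 3.2 with a fixed Minty constant, we have determined the deterministic evaluation complexity of bang–bang variational inequalities. The bounds match up to constants for $p>1$ and up to logarithmic factors for $p=1$. One fully adaptive algorithm attains all the upper bounds, including for quasi-monotone operators under the hypotheses of Lemma 3.3.

Three questions remain. For monotone operators with $p=1$, there is a gap between Remark 3.9 and Theorem 3.6. Our lower bounds do not cover randomized methods. We also do not know whether the same rates can be attained by an iteration of the form (3) that never rejects a step.
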